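# Efficient distribution estimation for mixed samples with a growing number of sub-populations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the distribution functions of $p$ sub-populations from $n$ independent observations with missing labels and known membership probabilities. Ma and Wang (2012) gave an efficient estimator for fixed $p$, finitely many membership vectors and a fixed argument. We let $p$ and the membership vectors vary freely with $n$. Let $\omega$ be the largest diagonal entry of the inverse Gram matrix of these vectors. The condition $\omega\to0$ is necessary for uniformly consistent estimation of all components, and we show that efficiency requires no further condition on the design. For suitable designs, $p$ can therefore grow at any rate $o(n)$. Our estimator learns its weights from a determinantal pilot sample. It is exactly unbiased, and for $\omega\le1/2$ it satisfies a finite-sample local minimax inequality at grid points, with no assumption on the components. If the components are continuous and stay in a set that is compact in total variation, it obeys a functional central limit theorem. If in addition the observations have densities bounded above and below with respect to a fixed measure, it attains the Ma–Wang bound for every linear combination of the components.

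**AMS 2000 subject classifications:** Primary 62G05, 62G20; secondary 62J05.

**Keywords and phrases:** Mixed samples, varying concentrations, semiparametric efficiency, growing dimension, volume sampling.

## 1. Introduction

In quantitative trait locus studies and kin-cohort studies, the genotype of a subject is not observed, but its probabilities can be calculated from markers or from a relative's genotype. The trait then follows a mixture of genotype-specific distributions with known weights. When genotypes are defined by haplotypes or by several loci, there may be many sub-populations. Some may be rare, others may be hard to tell apart, and no two subjects need have the same weights.

To describe such data, let $S_1,\dots,S_n$ be independent with

$$S_i\sim G_i=q_i^TF,\qquad F=(F_1,\dots,F_p)^T. \tag{1}$$

The $q_i$ are known probability vectors, treated as fixed, and the $F_j$ are unknown. We use the same symbol for a distribution and its distribution function. After a fixed increasing transformation, we may assume that $S_i\in(0,1]$. Let $X$ be the $n\times p$ design matrix with rows $q_i^T$, and put

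$$M=X^TX,\qquad \omega=\max_{j\le p}(M^{-1})_{jj}, \tag{2}$$

with $\omega=\infty$ if $M$ is singular. The target is $c^TF(t)$ for a nonzero vector $c$, for example one component or the difference of two.

Ma and Wang (2012) derived the efficient influence function when $p$ is fixed and the $q_i$ are drawn from a fixed distribution with finite support. Their Theorem 2 attains the bound at a fixed $t$, using a uniformly consistent kernel density estimate for each value of $q_i$. Model (1) is also known as a mixture with varying concentrations. Under this name, optimal and adaptive weighted estimators for fixed $p$ were developed by Maiboroda (1996, 2000), Ryzhov (2004) and Doronin (2015). Wang et al. (2012) treated censoring, Qin et al. (2014) imposed monotonicity, and Yu et al. (2019) estimated the densities, again for fixed $p$. Fan et al. (2026) allow a growing number of components in a model with unknown weights. They obtain rates for density estimation rather than efficiency constants.

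For linear models of growing dimension, Huber (1973) showed that least squares is asymptotically normal when the largest leverage tends to zero. Least squares is in general inefficient in (1). General likelihood theory uses stronger growth conditions, such as $p^2/n\to0$ (Portnoy, 1988).

Here we attain the efficiency bound with $\omega\to0$ as the only condition on the design. No rate for this convergence is required, and without it the components cannot all be estimated uniformly consistently. We assume that the components are continuous and belong to a fixed set that is compact in total variation. To identify the variance with the Ma–Wang formula for a general design, we also assume that the $G_i$ have densities bounded above and below. These density bounds are not needed for local minimax optimality, nor in the original setting with fixed $p$ and independent, identically distributed (i.i.d.) $q_i$. To our knowledge, efficiency in (1) has not previously been established for growing $p$.

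The estimator combines binning, as in Gassiat et al. (2018), with estimation of weights from a small pilot sample, as in Bickel (1982) and Ma and Wang (2012). We choose the pilot by the reverse volume sampling of Dereziński and Warmuth (2017). The sampler is known. The new step is to use it to keep the estimator exactly unbiased at a cost that does not involve $p$.

Section 2 describes the linear estimators and the efficiency bound. Section 3 gives the algorithm and the main theorems. Section 4 examines the design condition, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Estimation procedures

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. The coordinate vectors are $e_1,e_2,\dots$.

### 2.1. A class of unbiased linear estimators

Suppose that $\omega<\infty$, and define

$$H=XM^{-1}X^T,\qquad P=I_n-H,\qquad b=XM^{-1}c,\qquad \sigma_c^2=|b|^2=c^TM^{-1}c.$$

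The ordinary least squares (OLS) estimator is $\widetilde F(t)=M^{-1}\sum_iq_iI(S_i\le t)$, so that $c^T\widetilde F(t)=\sum_ib_iI(S_i\le t)$. Every entry of $M^{-1}$ is at most $\omega$ in absolute value, and each $q_i$ is a probability vector. Hence

$$\sum_lH_{il}^2=H_{ii}\le\omega,\qquad b_i^2\le\omega\sigma_c^2,\qquad p=\operatorname{tr}H\le n\omega. \tag{3}$$

Let $J\ge2$ be a power of two. Divide $(0,1]$ into the cells $B_k=((k-1)/J,k/J]$, and call the numbers $k/J$ grid points. Let $Y_i\in R^J$ be the vector of cell indicators of $S_i$, and let $Y$ have rows $Y_i^T$. With $\Pi_{jk}=F_j(B_k)$, the vector $Y_i$ has mean $\pi_i=\Pi^Tq_i$ and covariance $\Sigma(\pi_i)$, where $\Sigma(x)=\operatorname{diag}(x)-xx^T$.

Put $t^-=\lfloor Jt\rfloor/J$, and let $z_t\in R^J$ have entries $I(k/J\le t)-t^-$. These entries sum to zero. For an $n\times J$ matrix $a$ with rows $a_i^T$, write

$$L(a)=\sum_ia_i^T(Y_i-\pi_i).$$

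If $t$ is a grid point and $X^Ta=cz_t^T$, then $\sum_ia_i^TY_i+t\,c^T1_p$ is an unbiased estimator of $c^TF(t)$ with error $L(a)$. OLS corresponds to $a=bz_t^T$.

For $\eta>0$, let $W_i=\Sigma(\pi_i)+\eta I_J$ and define

$$v(z)=\min\Big\{\sum_ia_i^TW_ia_i:\ X^Ta=cz^T\Big\}. \tag{4}$$

The minimizer $a^*(z)$ is unique and linear in $z$. It depends on the unknown $F$, and we call it the oracle.

### 2.2. The efficiency bound

Suppose for the moment that the $G_i$ have densities $g_i$ with respect to a probability measure $\mu$, bounded above and away from zero. Define

$$A(s)=\sum_i\frac{q_iq_i^T}{g_i(s)},\qquad \Psi(t)=\int_{(0,t]}A^{-1}d\mu,\qquad K_t=\Psi(t)\Psi(1)^{-1},$$

$$\lambda_t(s)=A^{-1}(s)\{I(s\le t)I_p-K_t\}^Tc,\qquad \phi_i(s;t)=\frac{q_i^T\lambda_t(s)}{g_i(s)}. \tag{5}$$

This is the efficient influence function of Ma and Wang (2012, Theorem 1), with a sum over the design in place of an expectation. Since $\int\lambda_t\,d\mu=0$, the process $\Phi_n(t)=\sum_i\phi_i(S_i;t)$ has mean zero and covariance

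$$V_n(t,t')=c^T\{\Psi(t\wedge t')-\Psi(t)\Psi(1)^{-1}\Psi(t')\}c. \tag{6}$$

If the functions $a_i(s)$ are bounded and $\sum_ia_i(s)q_i-cI(s\le t)$ does not depend on $s$, then

$$\operatorname{cov}\Big\{\sum_ia_i(S_i),\Phi_n(t)\Big\}=\int\sum_ia_iq_i^T\lambda_t\,d\mu=V_n(t,t). \tag{7}$$

Every such linear statistic therefore has variance at least $V_n(t,t)$.

We also use a benchmark that covers all estimators and needs no densities. Let $d(G,G')=\sup_B|G(B)-G'(B)|$ be the total variation distance, and put

$$\mathcal U(F,r)=\{F':\max_jd(F_j',F_j)\le r\},\qquad R(F,r)=\inf_T\sup_{F'\in\mathcal U(F,r)}E_{F'}\{T-c^TF'(t)\}^2.$$

The infimum includes biased and randomized estimators, and they may depend on the centre $F$.

## 3. The estimator and its asymptotic properties

### 3.1. Algorithm

Assume that $\omega\le1/2$, so that $P_{ii}\ge1/2$ by (3). Let $N=n-p$, choose an integer $1\le n_0\le N$, and put $\delta=n_0/N$.

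1. Select pilot indices $i_1,\dots,i_{n_0}$ successively, independently of the outcomes. Let $P_l$ be the orthogonal projection onto
$$\{x\in R^n:\ X^Tx=0,\ x_{i_1}=\dots=x_{i_l}=0\},$$
so that $P_0=P$. Choose $i_l=i$ with probability $(P_{l-1})_{ii}/(N-l+1)$. Write $\mathcal I$ for the selected set and $P_{\mathcal I}=P_{n_0}$.

2. For each $i\le n$, let $\widehat\pi_i$ be the Euclidean projection onto the probability simplex of the Horvitz–Thompson sum
$$\sum_{l\in\mathcal I}\frac{H_{il}Y_l}{\delta P_{ll}}.$$
Put $\widehat W_i=\Sigma(\widehat\pi_i)+\eta I_J$.

3. Let $\widehat\varepsilon_i^{\,T}$ be the rows of $P_{\mathcal I}Y$, and calculate
$$\widehat D=\mathop{\rm argmin}_{D\in R^{p\times J}}\sum_{i=1}^n(\widehat\varepsilon_i-D^Tq_i)^T\widehat W_i^{-1}(\widehat\varepsilon_i-D^Tq_i).$$

4. For $0\le t\le1$, set
$$\widehat F(t)=\widetilde F(t)+\widehat Dz_t. \tag{8}$$

Each selection in Step 1 lowers the rank of the projection by one. Thus the stated probabilities sum to one, and the remaining rows of $X$ always have rank $p$. The $\widehat\varepsilon_i$ are zero on the pilot, and elsewhere they are the residuals of OLS fitted without the pilot. The computation is polynomial in $n$ and $J$, and it does not depend on $c$.

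**Remark 1.** An ordinary random split need not preserve the rank. Suppose that the design consists of $m$ copies of each of $e_1,\dots,e_p$, so that $\omega=1/m$. If subjects enter the pilot independently with probability $\delta$, some sub-population disappears from the remaining sample with probability $1-(1-\delta^m)^p$. This probability can tend to one while $\omega\to0$.

### 3.2. Finite-sample properties

Let $\mu_0$ be any probability measure that gives positive mass to every cell. It is used only in the analysis. Define the binned distributions and the binning error by

$$F_j^J=\sum_kF_j(B_k)\,\mu_0(\cdot\mid B_k),\qquad \Delta_J(F)=\max_jd(F_j,F_j^J).$$

**Theorem 1.** *Let $\omega\le1/2$ and $0<\eta\le1/(4J)$, and put*

$$\rho=\frac\delta\eta+\frac{27\omega}{\delta\eta^3}.$$

*For arbitrary distributions $F_1,\dots,F_p$, we have $E\widehat F(t)=F(t)$ for all $t$. For every $c\ne0$, every grid point $t\in(0,1)$ and every $r\ge0$,*

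$$\sup_{F'\in\mathcal U(F,r)}E_{F'}\{c^T\widehat F(t)-c^TF'(t)\}^2\le(1+\sqrt\rho)^2\Big(\frac1{1-2J\eta}+\frac{10\omega}{\eta^2}\Big)R\{F,\ r+\Delta_J(F)+2J\eta\}. \tag{9}$$

The proof is in Appendix A.3. The factor in (9) depends on the design only through $\omega$ and the tuning constants.

### 3.3. Asymptotics and inference

From now on $p$, $X$, $F$ and $c$ may all depend on $n$. When $\omega\to0$, we take

$$\eta=\omega^{1/6},\qquad n_0=\lceil\omega^{1/3}N\rceil,\qquad J\to\infty,\qquad J\eta\to0. \tag{10}$$

For example, $J$ may be of order $\omega^{-1/12}$. We use two conditions on the distributions.

**(C1)** All the $F_j$ belong to a fixed set $\mathcal K$ of continuous distributions that is compact in total variation.

**(C2)** For a fixed probability measure $\mu$ and a fixed $\kappa\ge1$, all the $G_i$ have densities satisfying $\kappa^{-1}\le g_i\le\kappa$.

Any finite set of continuous distributions satisfies (C1), including singular ones. So does a Hölder ball of densities on $(0,1]$.

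Let $\widehat a(z)$ be the minimizer in (4) with $\widehat W_i$ in place of $W_i$. Our covariance estimator is

$$\widehat V(t,t')=\sum_i\widehat a_i(z_t)^T\Sigma(\widehat\pi_i)\,\widehat a_i(z_{t'}).$$

Write $Z_n(t)=c^T\{\widehat F(t)-F(t)\}/\sigma_c$, and let $C_n$ be its covariance function.

**Theorem 2.** *Consider any sequence of designs with $\omega\to0$ and any sequence of nonzero vectors $c$. Assume (C1) and use the choices (10).*

*(a) There are numbers $r_n\to0$ such that, for each dyadic $t\in(0,1)$ and uniformly in $r\ge0$,*

$$\sup_{F'\in\mathcal U(F,r)}E_{F'}\{c^T\widehat F(t)-c^TF'(t)\}^2\le\{1+o(1)\}R(F,r+r_n).$$

*(b) For all $t,t'$, we have $\widehat V(t,t')/\sigma_c^2-C_n(t,t')\to0$ in probability. Every subsequence has a further subsequence along which $C_n$ converges pointwise. Whenever $C_n\to C$ pointwise, $Z_n$ converges weakly in $\ell^\infty[0,1]$ to a centred Gaussian process with continuous paths and covariance $C$. Given the data, the centred Gaussian process with covariance $\widehat V/\sigma_c^2$ converges weakly, in probability, to the same limit.*

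*(c) If (C2) also holds, then*

$$\sup_tE\{c^T\widehat F(t)-c^TF(t)-\Phi_n(t)\}^2=o(\sigma_c^2).$$

*For each $t$ with $0<\mu(0,t]<1$,*

$$\frac{\operatorname{var}\{c^T\widehat F(t)\}}{V_n(t,t)}\to1,\qquad \frac{c^T\{\widehat F(t)-F(t)\}}{\widehat V(t,t)^{1/2}}\to N(0,1)\ \text{ in distribution}.$$

The proof is in Appendix A.4. Part (c) gives Wald intervals and tests for a component or a difference of components. Part (b) allows critical values for confidence bands to be found by simulation.

For i.i.d. membership vectors, (C2) is unnecessary. The next result recovers the conclusion of Ma and Wang's Theorem 2, for our estimator, without smoothness or finite support and as a process in $t$.

**Corollary 1.** *Let $p$ and the continuous distributions $F_j$ be fixed. Let the $q_i$ be i.i.d. copies of $Q$, with $\Gamma=E(QQ^T)$ nonsingular, and use (10). Put $\mu=p^{-1}\sum_jF_j$ and $f=dF/d\mu$. Suppose that, for $\mu$-almost every $s$, we have $Q^Tf(s)>0$ almost surely and $A(s)=E\{QQ^T/Q^Tf(s)\}$ is finite. Define $K_t$ from this $A$ as in Section 2.2, and let*

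$$\phi_{eff}(q,s;t)=\frac{\{I(s\le t)I_p-K_t\}A^{-1}(s)q}{q^Tf(s)}.$$

*Then, for every $t$,*

$$\sqrt n\{\widehat F(t)-F(t)\}=n^{-1/2}\sum_i\phi_{eff}(q_i,S_i;t)+o_p(1).$$

*The process $\sqrt n(\widehat F-F)$ converges weakly in $(\ell^\infty[0,1])^p$ to the corresponding Gaussian process. For fixed $c$, $n\widehat V(t,t)$ is consistent for $\operatorname{var}\{c^T\phi_{eff}(Q,S;t)\}$.*

The assumptions on $Q^Tf$ and $A$ say only that the formula for $\phi_{eff}$ is defined. The proof is in Appendix A.5.

## 4. Understanding the design condition

By (3), $\omega\to0$ forces $p=o(n)$. Every such growth rate is possible. Indeed, if each $e_j$ occurs at least $m$ times among the rows, then $\omega\le1/m$ whatever the other rows are.

The condition also allows nearly singular designs. Take $p=2$ and $q_{i1}=1/2+\epsilon_nx_i$, with $\sum x_i=0$ and $\sum x_i^2=n$. Then $\omega=n^{-1}+(4n\epsilon_n^2)^{-1}$, so the condition is $n\epsilon_n^2\to\infty$.

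We now show that $\omega\to0$ is needed even for consistency. Fix continuous distributions $G'$ on $(0,1/2]$ and $G''$ on $(1/2,1]$, as smooth as desired, and let

$$\mathcal K_0=\{xG'+(1-x)G'':\ 1/8\le x\le7/8\}.$$

Components in $\mathcal K_0$ satisfy (C1). They also satisfy (C2), with $\mu=(G'+G'')/2$ and $\kappa=4$.

**Theorem 3.** *For every design,*

$$\max_j\inf_T\sup_{F\in\mathcal K_0^p}E_F\{T-F_j(1/2)\}^2\ge\frac1{128}\exp\Big(-\frac1{4\omega}\Big).$$

*The left side tends to zero if and only if $\omega\to0$.*

Thus Theorem 2 covers every sequence of designs that permits uniformly consistent estimation of all components.

If only $F_1$ is of interest, one might hope that $(M^{-1})_{11}\to0$ would be enough for efficiency. It is not.

**Proposition 1.** *Let $p=m+1$ and $n=2m$, with rows $e_{l+1}$ and $(e_1+e_{l+1})/2$ for $l=1,\dots,m$. Take $c=e_1$. Then $\sigma_c^2=5/m$, but*

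$$\liminf_{m\to\infty}\ \inf_T\sup_{F\in\mathcal K_0^p}\frac{E_F\{T-F_1(1/2)\}^2}{V_n(1/2,1/2)}\ge\frac{1089}{1025}>1,$$

*where $V_n$ is evaluated at $F$.*

Both results are proved in Appendix A.6.

## 5. Discussion

Under (C1) and (C2), the efficiency bound of Ma and Wang is attainable whenever the design allows all components to be estimated uniformly consistently. The proof needs each estimated weight matrix to be accurate only in mean square. It never needs all $n$ of them to be accurate simultaneously, which is why no factor $\log p$ or $\log n$ appears.

The estimator is randomized. Averaging it over independent pilot draws preserves unbiasedness and cannot increase its mean squared error. It need not be monotone. Replacing $\widehat F_j$ by its running maximum, truncated to $[0,1]$, gives a distribution function without increasing the supremum-norm error, although unbiasedness is lost.

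The constants and the exponents in (10) are not optimized. The factor in (9) is close to one only for very small $\omega$, and we have not studied numerical performance. The radius $r_n$ in Theorem 2(a) tends to zero more slowly than the standard errors of the components. Finally, for growing $p$ the limit theory concerns any prescribed sequence of linear combinations. It does not give bands that are simultaneous over all $p$ components.

## Appendix

### A.1. Properties of the pilot sample

Step 1 runs the first $n_0$ stages of the sampler for the determinantal process with kernel $P$ (Hough et al., 2006). Identities of the following kind are familiar in that theory; see Dereziński and Mahoney (2021). We include a proof.

**Lemma 1.** *We have $EP_{\mathcal I}=(1-\delta)P$. For fixed vectors $x_1,\dots,x_n$, the sum $T=\sum_{l\in\mathcal I}x_l/(\delta P_{ll})$ satisfies*

$$ET=\sum_lx_l,\qquad E|T-ET|^2\le\frac2\delta\sum_l|x_l|^2.$$

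*Proof.* If $i_l=i$, then $P_l=P_{l-1}-P_{l-1}e_ie_i^TP_{l-1}/(P_{l-1})_{ii}$. Averaging over $i$ gives

$$E(P_l\mid i_1,\dots,i_{l-1})=\frac{N-l}{N-l+1}P_{l-1}.$$

The first claim follows by iteration.

The number $(P_{l-1})_{ii}$ is the squared distance from $Pe_i$ to the span of $Pe_{i_1},\dots,Pe_{i_{l-1}}$. The probability of an ordered sample is therefore proportional to a Gram determinant, so the indices are exchangeable. From the first two draws we obtain

$$\Pr(i\in\mathcal I)=\delta P_{ii},\qquad \Pr(i,l\in\mathcal I)=\delta'(P_{ii}P_{ll}-P_{il}^2)\quad(i\ne l).$$

Here $\delta'=n_0(n_0-1)/\{N(N-1)\}\le\delta^2$, with $\delta'=0$ if $n_0=1$. For scalars $y_i$, it follows that

$$E\Big(\sum_{i\in\mathcal I}y_i\Big)^2=\delta\sum_iP_{ii}y_i^2+\delta'\Big(\sum_iP_{ii}y_i\Big)^2-\delta'\sum_{i,l}P_{il}^2y_iy_l.$$

The last double sum equals $\|P\operatorname{diag}(y)P\|^2\ge0$. Hence the variance is at most $\delta\sum_iP_{ii}y_i^2$. Apply this to each coordinate of $x_i/(\delta P_{ii})$, and use $P_{ii}\ge1/2$. □

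Apply Lemma 1 conditionally on $Y$, with $x_l=H_{il}Y_l$. Since $HX=X$, the vector $\sum_lH_{il}Y_l$ has mean $\pi_i$. By (3), its mean squared error is at most $\omega$. Projection onto the simplex cannot increase the distance to $\pi_i$, so

$$E|\widehat\pi_i-\pi_i|^2\le2\omega/\delta+\omega\le3\omega/\delta.$$

For probability vectors $x,y$, we have $\|\Sigma(x)\|_{op}\le1/2$ and $\|\Sigma(x)-\Sigma(y)\|_{op}\le3|x-y|$. Consequently

$$E\|\widehat W_i-W_i\|_{op}^2\le27\omega/\delta. \tag{A.1}$$

### A.2. Comparison with the oracle

Assume the conditions of Theorem 1. Fix $z$ with $z^T1_J=0$, and write $a^*=a^*(z)$ and $v=v(z)$. The Lagrange equations for (4) give a $p\times J$ matrix $\Lambda$ such that

$$W_ia_i^*=\Lambda^Tq_i,\qquad v=c^T\Lambda z. \tag{A.2}$$

Since $W_i1_J=\eta1_J$, we have $X\Lambda1_J=\eta a^*1_J$. Multiplying by $X^T$ gives $M\Lambda1_J=\eta cz^T1_J=0$. Thus the rows $\Lambda_j$ of $\Lambda$ sum to zero.

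As $\|W_i\|_{op}\le1$, we have $\|X\Lambda\|^2\le v$. Moreover, $\Lambda=M^{-1}X^T(X\Lambda)$, and the rows of $M^{-1}X^T$ have length at most $\sqrt\omega$. Using also that $W_i\ge\eta I_J$ and that $q_i$ is a probability vector, we get

$$\max_j|\Lambda_j|\le\sqrt{\omega v},\qquad \max_i|a_i^*|\le\sqrt{\omega v}/\eta,\qquad \|a^*\|^2\le v/\eta. \tag{A.3}$$

**Lemma 2.** *The estimator (8) is unbiased, and $E\|\widehat a(z)-a^*(z)\|^2\le\rho v(z)$. At each grid point $t$,*

$$E\big[c^T\{\widehat F(t)-F(t)\}-L\{a^*(z_t)\}\big]^2\le\rho\,v(z_t). \tag{A.4}$$

*Proof.* Put $h=\widehat a-a^*$, so that $X^Th=0$. The two first-order conditions give $\sum_ih_i^T\widehat W_i\widehat a_i=\sum_ih_i^TW_ia_i^*=0$. Therefore

$$\eta\|h\|^2\le\sum_ih_i^T\widehat W_ih_i=\sum_ih_i^T(W_i-\widehat W_i)a_i^*.$$

The matrix $a^*$ is nonrandom. Cauchy–Schwarz, (A.1) and (A.3) thus yield

$$E\|h\|^2\le\eta^{-2}\sum_i|a_i^*|^2\,E\|\widehat W_i-W_i\|_{op}^2\le\frac{27\omega v}{\delta\eta^3}. \tag{A.5}$$

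As in (A.2), $\widehat W_i\widehat a_i=\widehat\Lambda^Tq_i$ for some $\widehat\Lambda$. The normal equations of Step 3, in the direction $\widehat\Lambda$, give

$$\sum_i\widehat a_i^T\widehat\varepsilon_i=\sum_i\widehat a_i^T\widehat D^Tq_i=c^T\widehat Dz.$$

Since $P_{\mathcal I}X=0$, this says that $c^T\widehat Dz=L(P_{\mathcal I}\widehat a)$. The matrix $P_{\mathcal I}\widehat a$ depends only on $\mathcal I$ and the pilot outcomes, and its pilot rows vanish. Hence $L(P_{\mathcal I}\widehat a)$ has conditional mean zero. As OLS is unbiased, so is (8).

Now let $z=z_t$ for a grid point $t$. The error of $c^T\widehat F(t)$ is $L(bz^T+P_{\mathcal I}\widehat a)$, and $a^*=bz^T+Pa^*$. The difference in (A.4) is therefore $L(\xi)$, where

$$\xi=P_{\mathcal I}h-(P-P_{\mathcal I})a^*.$$

The two terms are orthogonal, and $P-P_{\mathcal I}$ is a projection with mean $\delta P$. By (A.3) and (A.5),

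$$E\|\xi\|^2\le E\|h\|^2+\delta\|a^*\|^2\le\rho v.$$

Given $\mathcal I$, the pilot rows of $\xi$ are nonrandom, since they equal those of $-Pa^*$. The other rows depend only on the pilot outcomes. The summands of $L(\xi)$ are consequently uncorrelated, and

$$EL(\xi)^2=E\sum_i\xi_i^T\Sigma(\pi_i)\xi_i\le E\|\xi\|^2. \qquad\square$$

### A.3. Proof of Theorem 1

Unbiasedness is part of Lemma 2. Let $z=z_t$ and $v=v(z)>0$. Since $\operatorname{var}L(a^*)\le v$, (A.4) gives

$$E_F\{c^T\widehat F(t)-c^TF(t)\}^2\le(1+\sqrt\rho)^2v. \tag{A.6}$$

For the lower bound, put $\epsilon=2J\eta$ and $u_0=\eta/\sqrt{\omega v}$. For $|u|\le u_0$, define

$$\Pi(u)=(1-\epsilon)\Pi+2\eta1_p1_J^T+u\Lambda,\qquad F_j^u=\sum_k\Pi_{jk}(u)\,\mu_0(\cdot\mid B_k).$$

The rows of $\Pi(u)$ sum to one, and $\Pi_{jk}(u)\ge(1-\epsilon)\Pi_{jk}+\eta$ by (A.3). Thus each $F_j^u$ is a probability measure with $d(F_j^u,F_j^J)\le\epsilon$. By (A.2), the target $c^TF^u(t)$ is affine in $u$ with slope $v$.

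The probability that $S_i\in B_k$ is at least $(1-\epsilon)(\pi_{ik}+\eta)$, and its derivative in $u$ is

$$(W_ia_i^*)_k=\pi_{ik}(a_{ik}^*-\pi_i^Ta_i^*)+\eta a_{ik}^*.$$

By Cauchy–Schwarz,

$$(W_ia_i^*)_k^2\le(\pi_{ik}+\eta)\{\pi_{ik}(a_{ik}^*-\pi_i^Ta_i^*)^2+\eta(a_{ik}^*)^2\}.$$

Dividing by the cell probabilities and summing over $i$ and $k$ shows that the Fisher information for $u$ is at most $v/(1-\epsilon)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for an affine target from below by its squared slope, divided by the sum of the mean Fisher information and the information of the prior. The squared cosine prior on $[-u_0,u_0]$ has information $\pi^2/u_0^2<10/u_0^2$. Hence every estimator $T$ satisfies

$$\sup_{|u|\le u_0}E_{F^u}\{T-c^TF^u(t)\}^2\ge\frac{v}{(1-\epsilon)^{-1}+10\omega/\eta^2}. \tag{A.7}$$

Apply (A.6) and (A.7) with any $F'\in\mathcal U(F,r)$ in place of $F$. Binning does not increase total variation distance, so the path constructed from $F'$ lies in $\mathcal U\{F,r+\Delta_J(F)+\epsilon\}$. This proves (9). □

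### A.4. Proof of Theorem 2

Rescale $c$ so that $\sigma_c=1$. By (3), $N\ge n/2\ge1/(2\omega)$. Thus $\omega^{1/3}\le\delta\le\omega^{1/3}+2\omega$ and $\rho\le30\eta$.

We use two consequences of (C1). First,

$$\gamma(x)=\sup\{G(t,t']:\ G\in\mathcal K,\ 0\le t'-t\le x\}\to0\quad\text{as }x\to0.$$

Second, for any probability measure $\mu$, averaging over the dyadic intervals of level $\ell$ is a contraction on $L^1(\mu)$. It converges strongly to the identity, by martingale convergence. The convergence is therefore uniform over the compact set of densities of those $G\in\mathcal K$ with $G\ll\mu$. Both facts extend to convex combinations.

**Part (a).** Let $\mu_0$ be a mixture, with positive weights, of Lebesgue measure and a countable dense subset of $\mathcal K$. It dominates $\mathcal K$. The second fact shows that $r_n=\sup_{F\in\mathcal K^p}\Delta_J(F)+2J\eta\to0$. The factor in (9) tends to one, and a dyadic $t$ is eventually a grid point.

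**Part (b).** Let $\nu=\sum_ib_i^2G_i$, which is a convex combination of members of $\mathcal K$. Put

$$Z^*(t)=L\{a^*(z_t)\},\qquad \widetilde Z(t)=\sum_ib_i\{I(S_i\le t)-G_i(t)\}.$$

Using the OLS weights in (4) gives, for grid points $t<t'$,

$$v(z_{t'}-z_t)\le\nu(t,t']+J\eta(t'-t). \tag{A.8}$$

In particular, $v(z_t)\le2$ for large $n$.

*Reduction to the oracle.* We have

$$Z_n(t)-Z^*(t)=\{Z_n(t^-)-Z^*(t^-)\}+\{\widetilde Z(t)-\widetilde Z(t^-)\}.$$

By (A.4), the supremum of the first term has second moment at most $2J\rho\to0$.

For the second term, symmetrize on each cell and condition on the outcomes. The symmetrized process is then a sequence of partial sums with independent signs. Lévy's inequality and the fourth moment bound for such sums give

$$E\sup_t|\widetilde Z(t)-\widetilde Z(t^-)|^4\le96\sum_kE\Big\{\sum_ib_i^2I(S_i\in B_k)\Big\}^2\le96\{\gamma(1/J)+\omega\},$$

where we used $b_i^2\le\omega$. Hence

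$$E\sup_t|Z_n(t)-Z^*(t)|^2\to0. \tag{A.9}$$

*Tightness.* By (A.3), the independent summands of $L\{a^*(z)\}$ are bounded by $\omega^{1/3}\{2v(z)\}^{1/2}$. Its fourth moment is therefore at most $5v(z)^2$. For grid points $t<t'$, (A.8) gives

$$E|Z^*(t')-Z^*(t)|^4\le5\{\nu(t,t']+J\eta(t'-t)\}^2.$$

We use the following case of Billingsley (1999, Theorem 10.2). If $E|T_l-T_k|^4\le(u_{k+1}+\dots+u_l)^2$ for all $k<l$, with $u_i\ge0$, then $\Pr(\max_l|T_l-T_0|>x)\le C_0x^{-4}(\sum u_i)^2$ for a universal constant $C_0$.

Apply this on each dyadic interval of a fixed level $\ell$. The probability that $Z^*$ oscillates by more than $2x$ on at least one of these intervals is at most

$$5C_0x^{-4}\{\gamma(2^{-\ell})+J\eta\}(1+J\eta).$$

Letting $n\to\infty$ and then $\ell\to\infty$ proves asymptotic equicontinuity.

*Weak convergence.* For arbitrary $t,t'$, (A.8) gives

$$E\{Z^*(t')-Z^*(t)\}^2\le\gamma(|t'-t|+1/J)+J\eta. \tag{A.10}$$

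Together with (A.9), this shows that the $C_n$ are bounded and asymptotically equicontinuous, so convergent subsequences exist. The summands of $Z^*$ tend to zero uniformly. If $C_n\to C$, the Lindeberg theorem gives convergence of the finite-dimensional distributions. Equicontinuity and (A.9) give the stated limit.

*Covariance estimation.* Let $z=z_t\pm z_{t'}$, so that $v(z)=O(1)$. By (A.1) and (A.3),

$$E\Big|\sum_ia_i^{*T}\{\Sigma(\widehat\pi_i)-\Sigma(\pi_i)\}a_i^*\Big|\le(27\omega/\delta)^{1/2}\,v(z)/\eta\to0.$$

The seminorm $\{\sum_ia_i^T\Sigma(\widehat\pi_i)a_i\}^{1/2}$ is at most $\|a\|$, and $\|\widehat a-a^*\|\to0$ in probability by Lemma 2. Polarization and (A.9) prove consistency of $\widehat V$.

Finally, the conditional increment variances of the simulated process satisfy the bound in (A.8), with the cell masses of $\nu$ replaced by $\sum_ib_i^2\widehat\pi_i$. The expected $\ell^1$ distance between these two vectors of masses is at most $(3J\omega/\delta)^{1/2}\to0$. The tightness argument therefore applies conditionally, which completes the proof of (b).

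**Part (c).** Fix a dyadic $t$ and write $V=V_n(t,t)$. Applying (7) to OLS gives $V\le1$. Applying it to the oracle gives, for large $n$,

$$E\{Z^*(t)-\Phi_n(t)\}^2=\operatorname{var}Z^*(t)-V\le v(z_t)-V. \tag{A.11}$$

We must show that the right side tends to zero. For this we approximate the efficient weights by step functions, uniformly in the dimension.

*An iteration for the efficient weights.* On $L^2(\mu;R^n)$, with norm $\|\cdot\|_\mu$, define

$$(\mathcal Ty)_i=g_i\Big(y_i-\int y_ig_i\,d\mu\Big).$$

This operator is self-adjoint, has norm at most $\kappa$, and satisfies $\langle y,\mathcal Ty\rangle=\sum_i\operatorname{var}y_i(S_i)$. Let $\mathcal H_0=\{y:Py=y,\ \int y\,d\mu=0\}$. The operator $P\mathcal T$ maps $\mathcal H_0$ into itself. By (C2), it is self-adjoint there with spectrum in $[\kappa^{-1},\kappa]$.

Let $x$ have coordinates $\phi_i(\cdot;t)-\int\phi_i(s;t)\,d\mu(s)$. By (5),

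$$Hx=x^0:=b\{I(\cdot\le t)-\mu(0,t]\},\qquad P\mathcal Tx=PX\lambda_t=0.$$

Thus $x-x^0\in\mathcal H_0$ and $\|x-x^0\|_\mu^2\le\|x\|_\mu^2\le\kappa V\le\kappa$. The iterates $x^{l+1}=x^l-\kappa^{-1}P\mathcal Tx^l$ therefore satisfy

$$\|x^l-x\|_\mu\le\sqrt\kappa\,(1-\kappa^{-2})^l. \tag{A.12}$$

*Approximation by step functions.* Call a sequence $y=y_n$ *simple* if its members are constant on the dyadic intervals of one fixed level and $\sup_{n,s}|y_n(s)|<\infty$. Call it *approximable* if it can be approximated arbitrarily well in $\|\cdot\|_\mu$, uniformly in $n$, by simple sequences. The approximable sequences form a vector space that contains $x^0$ and is preserved by $P$.

This space is also preserved by $\mathcal T$. Since $\mathcal T$ is uniformly bounded, it suffices to consider a simple $y$, with $J_0$ steps and bound $C_1$. Put $w_i=y_i-\int y_ig_i\,d\mu$. Then $\sum_i\sup_sw_i(s)^2\le4J_0C_1^2$. Let $g_i^\ell$ be the dyadic average of $g_i$ at level $\ell$, set equal to one on null cells. The sequence with coordinates $g_i^\ell w_i$ is simple, and its squared distance from $\mathcal Ty$ is at most

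$$4J_0C_1^2\,\kappa\max_i\|g_i-g_i^\ell\|_{L^1(\mu)}.$$

Every column of $X$ is nonzero, so (C2) implies $F_j\ll\mu$ for all $j$. By the second consequence of (C1), the last display tends to zero as $\ell\to\infty$, uniformly in $n$.

It follows that each $x^l$ is approximable, and by (A.12) so is $x$.

*Conclusion.* Given $\epsilon>0$, choose a simple $y$ with $\|y-x\|_\mu\le\epsilon$, and put

$$a(s)=b\{I(s\le t)-t\}+Py(s). \tag{A.13}$$

For large $n$ this function is constant on each $B_k$, and its values form a feasible matrix in (4) for $z=z_t$. It differs from $x+P(y-x)$ by a constant vector. Hence

$$v(z_t)\le(\sqrt V+\sqrt\kappa\,\epsilon)^2+J\eta\{1+\sup_s|y(s)|^2\}.$$

As $\epsilon$ is arbitrary, (A.11) tends to zero.

By (6) and (C2), for $t<t'$,

$$E\{\Phi_n(t')-\Phi_n(t)\}^2\le c^T\{\Psi(t')-\Psi(t)\}c\le\kappa\mu(t,t']\le\kappa^2\gamma(t'-t).$$

Together with (A.9) and (A.10), this extends the mean square approximation from dyadic points to all $t$, uniformly. For every $t$ we also have

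$$V_n(t,t)\ge\kappa^{-1}\|x^0\|_\mu^2=\kappa^{-1}\mu(0,t]\{1-\mu(0,t]\}.$$

This gives the variance ratio. The studentized limit follows from part (b) by a subsequence argument. □

### A.5. Proof of Corollary 1

Almost surely $M/n\to\Gamma$, so Theorem 2(b) applies conditionally on the design. Fix $c$ and a dyadic $t$. Put $\phi=c^T\phi_{eff}(\cdot,\cdot;t)$ and $V=E\phi^2(Q,S)$. Since $q^Tf\le p$, we have $A^{-1}\le p\Gamma^{-1}$, and so $V<\infty$. For almost every $s$, finiteness of $A(s)$ implies $E|\phi(Q,s)|<\infty$, and

$$E\{Q\phi(Q,s)\}=\zeta(s):=cI(s\le t)-K_t^Tc.$$

We claim that, for every $\epsilon>0$, there is a bounded function $\psi(q,s)$, constant in $s$ on the dyadic intervals of some level, with

$$E(\psi-\phi)^2(Q,S)\le\epsilon^2,\qquad \int|E\{Q\psi(Q,s)\}-\zeta(s)|^2d\mu(s)\le\epsilon^2.$$

First replace $\phi(q,s)$ by $q^T\Gamma^{-1}\zeta(s)$ at those $s$ where $E|\phi(Q,s)|$ exceeds a large constant. The second error remains zero, and the first is small by dominated convergence. Next truncate at a high level. Both errors remain small, again by dominated convergence. Finally average in $s$ under $\mu$ over fine dyadic intervals. These averages converge in $L^2$ of the product of $\mu$ and the law of $Q$, which controls both errors. This proves the claim.

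Use (A.13) with $y_i(s)=\psi(q_i,s)/n$. Up to a constant vector,

$$a(s)=y(s)+XM^{-1}\{\zeta(s)-X^Ty(s)\}.$$

The ridge term in (4) is $O(J\eta/n)$. The strong law of large numbers and the bound $q_i^Tf\le p$ give, almost surely,

$$\limsup_n\{nv(z_t)\}^{1/2}\le\sqrt V+\epsilon+(p\|\Gamma^{-1}\|_{op})^{1/2}\epsilon.$$

Hence $\limsup nv(z_t)\le V$.

The calculation in (7), with $\lambda_t$ formed from the present $A$, shows that the conditional covariance of $L(a^*)$ and $\sum_i\phi(q_i,S_i)$ is exactly $V$. Therefore

$$nE\Big[\Big\{L(a^*)-\frac1n\sum_i\phi(q_i,S_i)\Big\}^2\,\Big|\,X\Big]\le nv(z_t)-2V+\frac1n\sum_iE(\phi^2\mid q_i),$$

and the left side tends to zero almost surely. With (A.9), this proves the expansion at dyadic $t$.

The bound (A.10), together with

$$E\big[c^T\{\phi_{eff}(Q,S;t')-\phi_{eff}(Q,S;t)\}\big]^2\le p\,c^T\Gamma^{-1}c\ \mu(t,t'],$$

extends the expansion and the convergence of covariances to all $t$. Taking $c=e_1,\dots,e_p$ gives the vector expansion. Tightness and consistency of $n\widehat V$ follow from Theorem 2(b), after integrating over the design. □

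### A.6. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* If $\omega=(M^{-1})_{jj}<\infty$, put $\beta=M^{-1}e_j/\omega$. Then $\beta_j=1$, $\max_l|\beta_l|\le1$ and $|X\beta|^2=1/\omega$. If $M$ is singular, a suitably scaled null vector of $X$ has the same properties for some $j$.

Compare the two members of $\mathcal K_0^p$ with $F(1/2)=1_p/2$ and $F(1/2)=1_p/2+\beta/4$. Their targets differ by $1/4$. The Kullback–Leibler divergence of the second joint law from the first is at most the sum of the individual chi-square divergences, which is $|X\beta|^2/4=1/(4\omega)$.

The integral of the minimum of two densities is at least $e^{-KL}/2$ (Tsybakov, 2009, Lemma 2.6). The larger of the two risks is at least this integral times a quarter of the squared separation. This gives the lower bound. Conversely, OLS has risk at most $\omega/4$ for every component. □

*Proof of Proposition 1.* Let $I_l$ and $I_l'$ be the indicators of $(0,1/2]$ for the $l$th pair of observations. Their means are $x_l=F_{l+1}(1/2)$ and $(\theta+x_l)/2$, where $\theta=F_1(1/2)$. The unbiased linear estimators based on these indicators are $\sum_l\alpha_l(2I_l'-I_l)$ with $\sum_l\alpha_l=1$. Minimizing the sum of squared coefficients gives $\sigma_c^2=5/m$.

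The densities with respect to $\mu=(G'+G'')/2$ are constant on each half of $(0,1]$, so the functions (5) depend only on these indicators. By (7), $V_n=V_n(1/2,1/2)$ is the least variance in the above class. That is,

$$V_n=\Big\{\sum_l\frac1{w(\theta,x_l)}\Big\}^{-1},\qquad w(\theta,x)=x(1-x)+(\theta+x)(2-\theta-x).$$

Now draw the $x_l$ independently, equal to $x'$ or $x''$ with probability $1/2$ each. Let $(\theta,x',x'')$ vary near $(1/6,1/6,5/6)$. In the resulting model the pairs $(I_l,I_l')$ are i.i.d. and sufficient. With $m_k=Ex_l^k$, their law is determined by

$$EI_l=m_1,\qquad EI_l'=(\theta+m_1)/2,\qquad EI_lI_l'=(\theta m_1+m_2)/2.$$

Because $x'\ne x''$, this is a smooth, locally invertible parametrization of the full multinomial model with four cells. Moreover, $\theta=E(2I_l'-I_l)$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to this model. For any estimators, and neighbourhoods of radius $m^{-1/4}$, the lower limit of $m$ times the maximal risk is at least

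$$\operatorname{var}(2I_l'-I_l)=Ew=\frac12\Big(\frac{25}{36}+\frac{41}{36}\Big)=\frac{33}{36}.$$

On the same neighbourhoods, $w$ is bounded above and away from zero. The law of large numbers gives $mEV_n\to\{E(1/w)\}^{-1}=1025/1188$ uniformly.

Suppose that, along a subsequence, some estimators have risk at most $\tau V_n$ for every $F\in\mathcal K_0^p$. Averaging over the $x_l$ shows that $\tau\ge(33/36)(1188/1025)=1089/1025$. □

## References

Bickel, P.J. (1982). On adaptive estimation. *Annals of Statistics*, **10**, 647–671.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. New York: Wiley.

Dereziński, M. and Mahoney, M.W. (2021). Determinantal point processes in randomized numerical linear algebra. *Notices of the American Mathematical Society*, **68**, 34–45. arXiv:2005.03185.

Dereziński, M. and Warmuth, M.K. (2017). Unbiased estimates for linear regression via volume sampling. *Advances in Neural Information Processing Systems*, **30**. arXiv:1705.06908.

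Doronin, O.V. (2015). Adaptive estimation for a semiparametric model of mixture. *Theory of Probability and Mathematical Statistics*, **91**, 29–41.

Fan, J., Ke, Z.T. and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

Gassiat, E., Rousseau, J. and Vernet, E. (2018). Efficient semiparametric estimation and model selection for multidimensional mixtures. *Electronic Journal of Statistics*, **12**, 703–740.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Hough, J.B., Krishnapur, M., Peres, Y. and Virág, B. (2006). Determinantal processes and independence. *Probability Surveys*, **3**, 206–229.

Huber, P.J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Annals of Statistics*, **1**, 799–821.

Ma, Y. and Wang, Y. (2012). Efficient distribution estimation for data with unobserved sub-population identifiers. *Electronic Journal of Statistics*, **6**, 710–737.

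Maiboroda, R.E. (1996). Estimates for distributions of components of mixtures with varying concentrations. *Ukrains'kyi Matematychnyi Zhurnal*, **48**, 558–562.

Maiboroda, R.E. (2000). An asymptotically effective estimate for a distribution from a sample with a varying mixture. *Theory of Probability and Mathematical Statistics*, **61**, 121–130.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, **16**, 356–366.

Qin, J., Garcia, T.P., Ma, Y., Tang, M.-X., Marder, K. and Wang, Y. (2014). Combining isotonic regression and EM algorithm to predict genetic risk under monotonicity constraint. *Annals of Applied Statistics*, **8**, 1182–1208.

Ryzhov, A.Yu. (2004). Estimates of distributions of components in a mixture from censoring data. *Theory of Probability and Mathematical Statistics*, **69**, 167–174.

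Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wang, Y., Garcia, T.P. and Ma, Y. (2012). Nonparametric estimation for censored mixture data with application to the Cooperative Huntington's Observational Research Trial. *Journal of the American Statistical Association*, **107**, 1324–1338.

Yu, T., Li, P. and Qin, J. (2019). Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions. *Electronic Journal of Statistics*, **13**, 4035–4078.
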